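# SHARP CONSISTENCY CONDITIONS FOR THE SIEVE ESTIMATE OF A SPECTRAL DENSITY

Claude

*Autonomous unpublished manuscript*

Chow and Grenander estimated a spectral density $f$ by penalizing, with weight $\varepsilon$, or constraining, with mesh $\mu$, the $p$th derivative of $1/f$. We show that each estimate is strongly $L^1$-consistent for all linear processes with i.i.d. finite-variance innovations if and only if its parameter tends to zero more slowly than $n^{-2p}$. No regularity of $f$ is assumed. Over the Gaussian processes with continuous positive $f$, the thresholds for uniform consistency differ: they are $(\log n)^{2p}/n^{2p}$ for $\varepsilon$ and $(\log n)^{2p+1}/n^{2p}$ for $\mu$.

*AMS 2020 subject classifications.* Primary 62M15; secondary 62G05, 62G20.

*Key words and phrases.* Method of sieves, penalized Whittle likelihood, linear process, strong consistency.

## 1. Introduction

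Let $\{x_t;\ t\in\mathbb Z\}$ be a real stationary process with mean zero and covariances $r_t=\int_Te^{it\lambda}f(\lambda)\,d\lambda$, where $T=[-\pi,\pi]$. We observe $x=(x_1,\dots,x_n)$ and form the periodogram

$$I_n(\lambda)=(2\pi n)^{-1}\Big|\sum_{t=1}^nx_te^{-it\lambda}\Big|^2.$$

Fix an integer $p\ge1$. Let $H^p$ be the Sobolev space of order $p$ on $T$, without boundary conditions. On $A=\{g\in H^p:g\ge0\}$ put

$$F_n(g)=\int_T(\log g-I_ng),\qquad J(g)=\int_T(g^{(p)})^2.$$

Up to constants, $F_n(g)$ is the Whittle log likelihood of the density $1/g$. Chow and Grenander (1985) derived two estimates from it:

- the *penalized estimate* $\hat f_{n,\varepsilon}=1/g_{n,\varepsilon}$, where $g_{n,\varepsilon}$ maximizes $F_n-\varepsilon J$ over $A$;
- the *sieve estimate* $\tilde f_{n,\mu}=1/\tilde g_{n,\mu}$, where $\tilde g_{n,\mu}$ maximizes $F_n$ over $\{g\in A:J(g)\le1/\mu\}$.

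For a Gaussian process with $\sum|tr_t|<\infty$ and $f>0$, they proved that both are strongly $L^1$-consistent when the parameter is $cn^{-\alpha}$ with $0<\alpha<1$. For the penalized estimate they also obtained uniform consistency when $\alpha<1/3$ and $1/f\in H^p$.

We shall find the exact conditions. A nonrandom parameter sequence gives strong consistency for every process in the class indicated below if and only if it tends to zero and satisfies the condition shown.

| Norm and class | Penalized estimate | Sieve estimate |
|---|---|---|
| $L^1$; linear, i.i.d. finite-variance innovations | $n^{2p}\varepsilon_n\to\infty$ | $n^{2p}\mu_n\to\infty$ |
| Uniform; Gaussian, $f$ continuous and positive | $n^{2p}\varepsilon_n/(\log n)^{2p}\to\infty$ | $n^{2p}\mu_n/(\log n)^{2p+1}\to\infty$ |

The admissible powers are thus $0<\alpha<2p$ in all four cases. The first class contains every Gaussian process with a spectral density, which may have poles or jumps, or vanish on a set of positive measure.

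Later work on likelihood methods has mostly concerned rates under regularity conditions. Pawitan and O'Sullivan (1994) and Kooperberg, Stone and Truong (1995) gave $L^2$ rates for penalized and spline estimates of $\log f$. Dahlhaus and Polonik (2006) gave $L^2$ rates for Whittle estimates over classes that are bounded above and below and satisfy entropy conditions. The minimax rates over Hölder classes are due to Bentkus (1985). Klockmann and Krivobokova (2024) attain the uniform rate with a linear spline smoother of transformed data. For other estimates of unbounded densities, see Comte (2001) and Wen and Hurvich (2026). We know of no earlier necessary and sufficient conditions for the two estimates above.

The closest results in spirit concern probability densities. Devroye (1983) characterized the $L^1$-consistency of kernel estimates. Eggermont and LaRiccia (1999) transferred $L^1$ results from a kernel estimate to Good's first-order penalized estimate by a pointwise comparison. That a roughness penalty acts like a kernel is also the theme of Silverman (1984).

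Our Euler equation has no maximum principle when $p\ge2$, and we cannot linearize it about an arbitrary integrable $f$. Instead we magnify it near a typical frequency and prove that the limit must be constant. This scheme is borrowed from elliptic equations, as are the exponential weights used to carry it out (Agmon, 1982). It shows that the two estimates are $L^1$-consistent on exactly the same sample paths as the smoothed periodogram.

## 2. Results

Norms and unmarked integrals are over $T$ unless another domain is in use. The constants $c,C>0$ may change from line to line. If $I_n\equiv0$, both estimates are taken to be zero. For $K\in L^1(\mathbb R)$ write

$$K_hu(\lambda)=\int_{\mathbb R}K(t)u(\lambda+ht)\,dt,\qquad \hat K(s)=\int_{\mathbb R}K(t)e^{ist}\,dt.$$

For periodic $u$ we have $\|K_hu\|_q\le\|K\|_{L^1(\mathbb R)}\|u\|_q$.

The first two statements involve no probability. In them, $I_n$ may be any continuous, nonnegative, $2\pi$-periodic function that is not identically zero. The Euler equation is

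$$\int(1/g-I_n)\phi=2\varepsilon\int g^{(p)}\phi^{(p)}\quad\text{for all }\phi\in H^p.\tag{2.1}$$

**PROPOSITION 2.1.** *For $\varepsilon,\mu>0$ the two maximizers exist, are unique, and are positive on $T$. Moreover:*

(i) *$g_{n,\varepsilon}$ is the only positive solution of (2.1).*

(ii) *Every positive solution of (2.1), including the case $\varepsilon=0$, satisfies $\int1/g=\int I_n$ and $\varepsilon J(g)\le\pi$.*

(iii) *$\tilde g_{n,\mu}$ solves (2.1) with a multiplier $\varepsilon^*\in[0,\pi\mu]$ in place of $\varepsilon$.*

(iv) *If $J(g_{n,\varepsilon})>1/\mu$, then $\varepsilon^*\ge\varepsilon$. If $J(g_{n,\varepsilon})<1/\mu$, then $\varepsilon^*\le\varepsilon$.*

Much of this is in Chow and Grenander (1985). We include a proof because the reflection they use for positivity need not preserve $H^p$ when $p\ge2$.

**THEOREM 2.2.** *Let $f\ge0$ be integrable on $T$, and let $0<h_n\to0$. Put $\varepsilon_n=\mu_n=h_n^{2p}$. The following are equivalent.*

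(a) *$\|K_{h_n}I_n-f\|_1\to0$ for every $K\in L^1(\mathbb R)$ with integral 1.*

(b) *$\|\hat f_{n,\varepsilon_n}-f\|_1\to0$.*

(c) *$\|\tilde f_{n,\mu_n}-f\|_1\to0$.*

We apply this to the processes

$$x_t=\sum_{j\in\mathbb Z}a_jz_{t-j},\qquad 0<\sum a_j^2<\infty,\qquad z_t\text{ i.i.d.},\quad Ez_t=0,\quad Ez_t^2=1.\tag{2.2}$$

Here $f=|\sum a_je^{-ij\lambda}|^2/2\pi$. Every nonzero centered stationary Gaussian process with a spectral density has the law of such a process: take the Fourier coefficients of $\sqrt{2\pi f}$ for the $a_j$. We need the following auxiliary facts.

**LEMMA 2.3.** *Assume (2.2).*

(i) *With probability 1, statement (a) holds for all sequences with $h_n\to0$ and $nh_n\to\infty$.*

(ii) *$E\int(f-I_n)_+\to e^{-1}\int f$.*

Together with Theorem 2.2 they lead to the main result.

**THEOREM 2.4.** *Assume (2.2).*

(i) *With probability 1, $\|\hat f_{n,\varepsilon_n}-f\|_1\to0$ for all sequences such that*

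$$\varepsilon_n\to0,\qquad n^{2p}\varepsilon_n\to\infty.\tag{2.3}$$

*For each nonrandom sequence of this kind, the expected $L^1$ error also tends to zero.*

(ii) *Conversely, suppose that $\varepsilon_n$ is nonrandom and $\|\hat f_{n,\varepsilon_n}-f\|_1\to0$ in probability. Then $n^{2p}\varepsilon_n\to\infty$. Also $\varepsilon_n\to0$, unless $1/f$ equals a polynomial of degree less than $p$ almost everywhere on $T$.*

(iii) *Both assertions hold for $\tilde f_{n,\mu_n}$, with $\mu_n$ in place of $\varepsilon_n$ and with the exception in (ii) replaced by "unless $1/f\in H^p$."*

For uniform convergence we assume that

$$\{x_t\}\text{ is Gaussian},\qquad f\text{ is continuous},\qquad 0<m\le f\le M.\tag{2.4}$$

We write $f\in C^s$ if the periodic function $f$ has $k=\lceil s\rceil-1$ derivatives and $f^{(k)}$ is Hölder continuous with exponent $s-k$.

**THEOREM 2.5.** *Assume (2.4).*

(i) *With probability 1, $\|\hat f_{n,\varepsilon_n}-f\|_\infty\to0$ for all sequences such that*

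$$\varepsilon_n\to0,\qquad n^{2p}\varepsilon_n/(\log n)^{2p}\to\infty.\tag{2.5}$$

(ii) *For nonrandom $\varepsilon_n$, the second condition in (2.5) is necessary even for uniform convergence in probability.*

(iii) *If $f\in C^s$ with $0<s\le p$, and $\varepsilon_n=h_n^{2p}$ is nonrandom and satisfies (2.5), then*

$$\|\hat f_{n,\varepsilon_n}-f\|_\infty=O\Big(h_n^s+\sqrt{\tfrac{\log n}{nh_n}}\Big)\ \text{ a.s.},\qquad\|\hat f_{n,\varepsilon_n}-f\|_2=O_P\big(h_n^s+(nh_n)^{-1/2}\big).$$

Balancing the terms in (iii) gives $(\log n/n)^{s/(2s+1)}$ and $n^{-s/(2s+1)}$, the orders that Bentkus (1985) showed to be minimax.

To pass to the sieve we must locate its random multiplier. By Proposition 2.1(iv), this amounts to finding the roughness of the penalized solution.

**LEMMA 2.6.** *Assume (2.4). There are constants $B_0,c,C$ such that for each $B\ge B_0$, with $h=B\log n/n$:*

(i) *with probability 1, $J(g_{n,h^{2p}})\ge c/(nh^{2p+1})$ for all large $n$;*

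(ii) *if $1/f\in H^p$, then $P\{J(g_{n,h^{2p}})\le C/(nh^{2p+1})\}\ge0.9$ for all large $n$.*

The exponent $2p+1$ accounts for the additional logarithm in our last result.

**THEOREM 2.7.** *Assume (2.4).*

(i) *With probability 1, $\|\tilde f_{n,\mu_n}-f\|_\infty\to0$ for all sequences such that*

$$\mu_n\to0,\qquad n^{2p}\mu_n/(\log n)^{2p+1}\to\infty.\tag{2.6}$$

(ii) *If $1/f\in H^p$ and $\mu_n$ is nonrandom, the second condition in (2.6) is necessary even for uniform convergence in probability.*

**REMARK.** The first conditions in (2.5) and (2.6) are necessary over the class (2.4) by Theorem 2.4. This completes the table in Section 1. The null sets in the sufficiency statements do not depend on the parameter sequence. The parameter may therefore be chosen from the data by any rule that satisfies the stated conditions almost surely.

## 3. Proof of Proposition 2.1

A function $g\in H^p$ differs from its Taylor polynomial of degree $p-1$ by at most $CJ(g)^{1/2}$. On such polynomials, $\Pi\mapsto\int I_n|\Pi|$ is a norm. Hence, with $C$ depending on $I_n$,

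$$\|g\|_\infty\le C\Big(\int I_ng+J(g)^{1/2}\Big),\qquad g\in A.$$

Since $\int\log g\le2\pi\log\|g\|_\infty$, maximizing sequences for either problem are bounded in $H^p$. A subsequence converges weakly and uniformly, and its limit is a maximizer by Fatou's lemma and the lower semicontinuity of $J$. Strict concavity gives uniqueness. The same compactness shows that the maximizer depends continuously on $I_n$, so the estimates are measurable.

Let $g$ be either maximizer. Comparing it with $g+t$ and letting $t\downarrow0$ gives $\int1/g\le\int I_n$. If $p\ge2$, then $g$ is Lipschitz, so it can have no zero. If $p=1$, replacing $g$ by $\max(g,1/\|I_n\|_\infty)$ neither increases $J$ nor decreases $F_n$. Uniqueness then gives $g\ge1/\|I_n\|_\infty$.

We may therefore vary $g_{n,\varepsilon}$ in any direction, which yields (2.1). Conversely, a positive solution of (2.1) maximizes $F_n-\varepsilon J$, by concavity. This proves (i). The choices $\phi=1$ and $\phi=g$ prove (ii).

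The function $g\equiv1$ satisfies the sieve constraint strictly. By the multiplier theorem for convex programs (Luenberger, 1969, Section 8.3), $\tilde g_{n,\mu}$ maximizes $F_n-\varepsilon^*J$ over $A$ for some $\varepsilon^*\ge0$, and $J(\tilde g_{n,\mu})=1/\mu$ if $\varepsilon^*>0$. With (ii), this gives (iii). Finally, adding the two optimality inequalities gives

$$(\varepsilon-\varepsilon^*)\big(J(\tilde g_{n,\mu})-J(g_{n,\varepsilon})\big)\ge0,$$

and (iv) follows. ∎

## 4. Proof of Theorem 2.2

We begin with inequalities that will be used again in Section 6. Their constants depend only on $p$.

Cut an interval, or the whole line, into cells $Q$ with lengths in $[h,2h]$. Put

$$|v|_Q^2=\int_Q\big(v^2+h^{2p}(v^{(p)})^2\big).$$

Rescaling the Sobolev inequalities on the unit interval gives

$$h\sup_Qv^2+\sum_{j=0}^ph^{2j}\int_Q(v^{(j)})^2\le C|v|_Q^2.\tag{4.1}$$

For $0\le\theta\le1$, let $w(\lambda)=1/\cosh(\theta(\lambda-\lambda_0)/h)$ and $w_Q=\max_Qw$. Then $w_Q\le e^2\min_Qw$, and $h^j|w^{(j)}|\le C\theta w$ for $1\le j\le p$. Leibniz's rule and (4.1) give

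$$h^p\|(vw)^{(p)}-wv^{(p)}\|_{L^2(Q)}\le C\theta w_Q|v|_Q.$$

Consequently

$$|vw|_Q\le Cw_Q|v|_Q,\tag{4.2}$$

$$h^{2p}\int v^{(p)}(vw)^{(p)}\ge(1-C\theta)h^{2p}\int w(v^{(p)})^2-C\theta\int wv^2.\tag{4.3}$$

The next lemma treats the magnified Euler equation. Vague convergence means convergence against continuous functions of compact support.

**LEMMA 4.1.** *Let $a,B>0$, and let the intervals $T_n$ eventually contain every bounded interval. Let $G_n\in H^p(T_n)$ be positive, $Z_n\ge0$ continuous, and $0\le\kappa_n\le\pi$. Suppose that*

$$\int_{T_n}(1/G_n-Z_n)\phi=2\kappa_n\int_{T_n}G_n^{(p)}\phi^{(p)},\qquad\phi\in H^p(T_n),\tag{4.4}$$

$$\int_{T_n\cap[-R,R]}(G_n^{(p)})^2\le BR,\qquad R>0.\tag{4.5}$$

(i) *If $Z_n\to a$ vaguely, then $G_n\to1/a$ locally uniformly.*

(ii) *If $1/G_n\to a$ locally in $L^1$, then $Z_n\to a$ vaguely.*

**PROOF.** We first show that, under either hypothesis, $G_n$ is bounded in $H^p$ on bounded intervals. Take a smooth probability density $\chi$ supported in $[-1,1]$, and put

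$$\phi_j(t)=R^{-1}\chi(t/R-3j),\qquad 1\le j\le p.$$

By (4.5), the right side of (4.4) at $\phi_j$ is at most $C\sqrt B\,R^{-p}$ in absolute value. Fix $R$ so that this is at most $a/4$. In both cases, $\int\phi_j/G_n\ge a/2$ for large $n$. Thus $G_n\le2/a$ at $p$ points that lie in a fixed interval and are at least $R$ apart.

By (4.5), $G_n(t)$ differs from its Taylor polynomial of degree $p-1$ at 0 by at most $\sqrt B|t|^p$. Interpolation at these $p$ points bounds the coefficients of that polynomial, and the claim follows.

Every subsequence therefore has a further one along which $\kappa_n\to\kappa$ and $G_n\to G\ge0$ weakly in $H^p_{\rm loc}$. The derivatives of order less than $p$ converge locally uniformly. The limit satisfies (4.5), so

$$|G^{(j)}(t)|\le C(1+|t|)^p,\qquad 0\le j<p.\tag{4.6}$$

In case (ii), necessarily $G=1/a$. The right side of (4.4) then tends to zero for smooth $\phi$ of compact support. Since $Z_n\ge0$, this proves (ii).

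In case (i), put $V_n=G_n-1/a$ and $V=G-1/a$. Take $\phi=V_n\psi$, where $\psi\ge0$ is smooth and has compact support. Equation (4.4) becomes

$$a\int\frac{V_n^2\psi}{G_n}+2\kappa_n\int V_n^{(p)}(V_n\psi)^{(p)}=\int(a-Z_n)V_n\psi.$$

The right side tends to zero, because $V_n\psi$ converges uniformly and the local masses of $Z_n$ are bounded. In the second integral, the term $\int\psi(V_n^{(p)})^2$ is weakly lower semicontinuous and the other Leibniz terms converge. Using $1/G_n\ge1/(1+G_n)$, we obtain

$$a\int_{\mathbb R}\frac{V^2\psi}{1+G}+2\kappa\int_{\mathbb R}V^{(p)}(V\psi)^{(p)}\le0.$$

By (4.5), (4.6) and a cutoff, this also holds for $\psi=w=1/\cosh(\theta t/R)$, for any $R,\theta>0$. Fix $\theta\in(0,1]$ with $C\theta\le1$ in (4.3), and apply that inequality with $h=R$. It gives

$$\int_{\mathbb R}wV^2\Big(\frac a{1+G}-2\pi R^{-2p}\Big)\le0.$$

On $|t|\le R^{3/2}$ we have $1+G\le CR^{3p/2}$. For large $R$, the bracket is therefore at least $a/(2+2G)$ there, and

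$$\frac a2\int_{|t|\le R^{3/2}}\frac{wV^2}{1+G}\le C\int_{R^{3/2}}^\infty t^{2p}e^{-\theta t/R}\,dt.$$

As $R\to\infty$, the right side tends to zero and $w\to1$. Hence $V=0$, which proves (i). ∎

We now prove the theorem. Let $g_n$ be either $g_{n,\varepsilon_n}$ or $\tilde g_{n,\mu_n}$, and put

$$e_n=h_n^{2p}(g_n^{(p)})^2\mathbf 1_T,\qquad e_n^*(\lambda)=\sup_{r>0}r^{-1}\int_{\lambda-r}^{\lambda+r}e_n.$$

Since $\int e_n\le\pi$, the Hardy–Littlewood inequality shows that $\{e_n^*>B\}$ has measure at most $C/B$. For $\lambda\in(-\pi,\pi)$ define

$$G_n(t)=g_n(\lambda+h_nt),\qquad Z_n(t)=I_n(\lambda+h_nt).$$

By Proposition 2.1 these satisfy (4.4), with $\kappa_n=1$ or $\kappa_n=\varepsilon_n^*/\mu_n\le\pi$. They satisfy (4.5) for those $n$ at which $e_n^*(\lambda)\le B$.

We use the following form of Scheffé's argument. Suppose that $u_n\ge0$, that $\int u_n\to\int f$, and that for every integer $B$

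$$(u_n-f)\mathbf 1\{e_n^*\le B\}\to0\quad\text{a.e. on }\{f>0\}.\tag{4.7}$$

By dominated convergence, $\limsup\int(f-u_n)_+\le\sup_n\int_{\{e_n^*>B\}}f$. The last quantity tends to zero as $B\to\infty$. Therefore

$$\|u_n-f\|_1=2\int(f-u_n)_++\int(u_n-f)\to0.$$

Assume (a). Then $\int1/g_n=\int I_n\to\int f$. Apply (a) to the uniform kernels on intervals with rational endpoints. Every subsequence has a further one along which $Z_n\to f(\lambda)$ vaguely for almost every $\lambda$. Lemma 4.1(i), applied to the indices with $e_n^*(\lambda)\le B$, gives (4.7) for $u_n=1/g_n$. This proves (b) and (c).

Assume (b) or (c), and use the corresponding $g_n$. Extend $1/g_n$ and $f$ periodically. Translation is continuous in $L^1$, so for every $R$

$$\int_T\int_{-R}^R|1/g_n(\lambda+h_nt)-f(\lambda)|\,dt\,d\lambda\to0.$$

Every subsequence thus has a further one along which $1/G_n\to f(\lambda)$ locally in $L^1$ for almost every $\lambda$. Let $K$ be a smooth probability density of compact support. Lemma 4.1(ii) gives (4.7) for $u_n=K_{h_n}I_n$, and $\int u_n=\int1/g_n\to\int f$. Hence $K_{h_n}I_n\to f$ in $L^1$. Such kernels span a dense subspace of $L^1(\mathbb R)$, and $\|I_n\|_1$ is bounded, so (a) follows. ∎

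## 5. Proof of Lemma 2.3 and Theorem 2.4

We first reduce the lemma to bounded independent variables. Let $\zeta_t$ be $z_t\mathbf 1\{|z_t|\le k\}$ minus its mean, and put

$$y_t=\sum_{|j|\le k}a_j\zeta_{t-j},\qquad S(\lambda)=\Big|\sum_{|j|\le k}a_je^{-ij\lambda}\Big|^2,\qquad f_\zeta=E\zeta_0^2/2\pi.$$

As $k\to\infty$, both $\delta_k^2=E(x_0-y_0)^2$ and $\|Sf_\zeta-f\|_1$ tend to zero. A superscript will indicate the series from which a periodogram is formed, and $|\cdot|$ is the Euclidean norm of the first $n$ values. Parseval's identity and the Cauchy–Schwarz inequality give

$$\|I_n-I_n^y\|_1\le n^{-1}|x-y|\,(|x|+|y|).$$

The expectation of the right side is at most $C\delta_k$, with $C$ independent of $k$. By the ergodic theorem, so is its almost sure upper limit.

Now fix $k$. The sum $\sum_1^ny_te^{-it\lambda}$ differs from $(\sum_{|j|\le k}a_je^{-ij\lambda})\sum_1^n\zeta_te^{-it\lambda}$ by a uniformly bounded amount. Thus $\|I_n^y-SI_n^\zeta\|_1\le Cn^{-1/2}$. Also

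$$\|K_h(SI_n^\zeta)-SK_hI_n^\zeta\|_1\le\|I_n^\zeta\|_1\int_{\mathbb R}|K(t)|\,\|S(\cdot+ht)-S\|_\infty\,dt,$$

which tends to zero with $h$, uniformly in $n$. It is therefore enough to prove part (i) for $\zeta$.

Let $W\ge0$ be the Fejér kernel on the line, so that $\hat W(s)=(1-|s|)_+$. For a fixed integer $L\ge1$, put $U=W_{L/n}I_n^\zeta$. Then $EU=f_\zeta$. Each sample covariance of $\zeta$ has variance at most $C/n$, and only lags up to $n/L$ enter $U$. Hence $E\|U-f_\zeta\|_2^2\le C/L$ for $n\ge L$. It follows that

$$\Psi=\big\|(\sqrt U-\sqrt{f_\zeta})_+\big\|_2$$

satisfies $E\Psi^2\le E\|U-f_\zeta\|_1\le CL^{-1/2}$.

For each $\lambda$, $\sqrt{U(\lambda)}$ is a seminorm in $(\zeta_1,\dots,\zeta_n)$, and $\int U=|\zeta|^2/n$. So $\Psi$ is convex and has Lipschitz constant $n^{-1/2}$. Talagrand's (1996) inequality says that a convex $\ell$-Lipschitz function of independent variables bounded by $b$ exceeds its median by $t$ with probability at most $4\exp(-ct^2/(b\ell)^2)$. By the Borel–Cantelli lemma, $\limsup\Psi\le CL^{-1/4}$ almost surely.

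We have $\int(U-f_\zeta)_+\le C\Psi$ by the Cauchy–Schwarz inequality, and $\int(U-f_\zeta)\to0$ by the strong law. Thus, with probability 1,

$$\limsup_n\|W_{L/n}I_n^\zeta-f_\zeta\|_1\le CL^{-1/4}\quad\text{for every }L.\tag{5.1}$$

Fix a path on which (5.1) holds. Let $K$ have integral 1 and let $nh_n\to\infty$. The operator $K_{h_n}W_{L/n}$ smooths at bandwidth $h_n$ with the kernel

$$t\mapsto\int_{\mathbb R}K\big(t-sL/(nh_n)\big)W(s)\,ds,$$

which converges to $K$ in $L^1(\mathbb R)$. Therefore

$$\limsup_n\|K_{h_n}I_n^\zeta-f_\zeta\|_1\le C\|K\|_{L^1(\mathbb R)}L^{-1/4}.$$

Letting $L\to\infty$ proves (i).

For (ii), take $k$ so large that $f_\zeta>0$. When $\lambda\notin\pi\mathbb Z$, Lindeberg's theorem shows that $I_n^\zeta(\lambda)/f_\zeta$ converges in law to a standard exponential variable $\xi$. Since $E(1-\xi)_+=e^{-1}$, bounded convergence gives

$$E\int S\,(f_\zeta-I_n^\zeta)_+\to e^{-1}\int Sf_\zeta.$$

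Letting $k\to\infty$ in the approximations above proves the lemma. ∎

We turn to Theorem 2.4 and treat both estimates together. Write $f_n=1/g_n$ for the estimate and $h_n^{2p}$ for its parameter. Almost surely $\int I_n\to\int f>0$, so Theorem 2.2 applies for large $n$. Almost sure convergence then follows from Lemma 2.3(i). Since $E\int f_n=E\int I_n=\int f$, we also have

$$E\|f_n-f\|_1=2E\int(f-f_n)_+\to0$$

by dominated convergence.

Conversely, assume convergence in probability, and suppose that $nh_n\le B$ along a subsequence. Pass to a further subsequence on which the convergence is almost sure. By Theorem 2.2, (a) holds almost surely along it. Choose $K\in L^1(\mathbb R)$ with $\hat K=1$ on $[-B,B]$. Then $K_{h_n}I_n=I_n$, so $\|I_n-f\|_1\to0$ almost surely along the subsequence. By dominated convergence this contradicts Lemma 2.3(ii).

Finally, suppose that $h_n\ge c$ along a subsequence. Choose a path on which all sample covariances converge to the true ones, and a further subsequence along which $f_n\to f$ in $L^1$ and almost everywhere. The numbers $J(g_n)$ are bounded, and $g_n$ has finite limits at $p$ distinct points. Hence $g_n$ is bounded in $H^p$, and it converges weakly to a function $g$ equal to $1/f$ almost everywhere. This settles the case of the sieve.

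For the penalized estimate, note that $g$ is even and continuous, so $\int I_ng\to\int fg$. By (2.1),

$$2h_n^{2p}\int g_n^{(p)}g^{(p)}=\int(f_n-I_n)g\to0.$$

Thus $J(g)=0$, and $1/f$ is a polynomial of degree less than $p$. ∎

## 6. Proof of Theorem 2.5

For $0<h\le1$, cut $T$ into $\lfloor2\pi/h\rfloor$ equal cells. For a cell $Q=[\lambda_1,\lambda_2]$ define the seminorm

$$N_Q(\varphi)=\Big(\Phi(\lambda_2)^2+h^{-1}\int_Q\Phi^2\Big)^{1/2},\qquad\Phi(\lambda)=h^{-1}\int_{\lambda_1}^\lambda\varphi.$$

Clearly $N_Q(\varphi)\le C\|\varphi\|_\infty$. Integration by parts and (4.1) give

$$\Big|\int_Q\varphi\phi\Big|\le Ch^{1/2}N_Q(\varphi)|\phi|_Q.\tag{6.1}$$

**LEMMA 6.1.** *Let $u\in H^p$ satisfy $1/(2M)\le u\le2/m$, and put*

$$d_Q^2=N_Q(I_n-1/u)^2+h^{2p-1}\int_Q(u^{(p)})^2.$$

*There are $c_0,C>0$, depending only on $p,m,M$, with the following property. If $\max_Qd_Q\le c_0$, then $g=g_{n,h^{2p}}$ takes its values in $[1/(4M),4/m]$, and*

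$$\|g-u\|_\infty\le C\max_Qd_Q,\qquad\|g-u\|_2^2+h^{2p}J(g-u)\le Ch\sum_Qd_Q^2.$$

**PROOF.** Extend $-\log$ from $[1/(4M),4/m]$ to a $C^2$ function $\Lambda$ on $\mathbb R$ that is quadratic on each remaining half-line. Then $\Lambda''\ge m^2/16$. The functional

$$\int(\Lambda(g)+I_ng)+h^{2p}J(g)$$

is convex, continuous and coercive on $H^p$. Write its minimizer as $u+v$. Since $\Lambda'(u+v)=-1/u+qv$ for a function $q\ge m^2/16$, the Euler equation is

$$\int qv\phi+2h^{2p}\int v^{(p)}\phi^{(p)}=\int(1/u-I_n)\phi-2h^{2p}\int u^{(p)}\phi^{(p)}.$$

By (6.1), the right side is at most $Ch^{1/2}\sum_Qd_Q|\phi|_Q$. Take $\phi=vw$. By (4.3), there is $\theta_0=\theta_0(p,m)>0$ such that the left side is at least $c\sum_Qw_Q|v|_Q^2$ whenever $0\le\theta\le\theta_0$. Now (4.2) and the Cauchy–Schwarz inequality give

$$\sum_Qw_Q|v|_Q^2\le Ch\sum_Qw_Qd_Q^2.\tag{6.2}$$

For $\theta=\theta_0$ we have $\sum_Qw_Q\le C$, and $w_Q=1$ on a cell containing $\lambda_0$. Hence (4.1) gives $|v(\lambda_0)|\le C\max_Qd_Q$ for every $\lambda_0\in T$.

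If $c_0$ is small enough, $u+v$ stays in the interval where $\Lambda=-\log$. It then solves (2.1) and equals $g$. The remaining bound is (6.2) with $\theta=0$. ∎

We next estimate $d_Q$. The eigenvalues of the covariance matrix $R_n$ of $x$ lie in $[2\pi m,2\pi M]$. For an interval $D\subset T$, the quadratic form $\int_DI_n$ lies between 0 and $|x|^2/n$, and its mean is at most $M|D|$. It therefore has the law of $\sum\gamma_j\xi_j^2$, where the $\xi_j$ are independent standard normal variables and

$$0\le\gamma_j\le C/n,\qquad\sum\gamma_j^2\le C|D|/n.$$

By Lemma 1 of Laurent and Massart (2000), such a sum deviates from its mean by more than $2(y\sum\gamma_j^2)^{1/2}+2y\max\gamma_j$ with probability at most $2e^{-y}$.

Apply this with $y=4\log n$ to the $O(n^2)$ intervals with endpoints on a grid of spacing $2\pi/n$. Any other interval lies between two of these, one possibly empty. Since $I_n\ge0$ and $EI_n\le M$, this adds only $O(1/n)$ to the deviation. With probability 1 we thus have, for all large $n$,

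$$\max_QN_Q(I_n-EI_n)\le C\sqrt{\frac{\log n}{nh}}\quad\text{for all }h\in[\log n/n,1].\tag{6.3}$$

The bound on $\sum\gamma_j^2$ also gives

$$E\Big[h\sum_QN_Q(I_n-EI_n)^2\Big]\le\frac C{nh}.\tag{6.4}$$

The function $EI_n$ is a Fejér mean of $f$. Hence $\beta_n=\|EI_n-f\|_\infty\to0$, and $\beta_n=O(n^{-\min(s,1/2)})$ if $f\in C^s$.

Fix a smooth even function $\rho$, supported in $[-1,1]$, with integral 1 and with vanishing moments of orders $1,\dots,p$. Put $u=\rho_h(1/f)$ and

$$b(h)=\|u-1/f\|_\infty+h^p\|u^{(p)}\|_\infty.$$

We have $h^pu^{(p)}=(-1)^p(\rho^{(p)})_h(1/f)$, and $\rho^{(p)}$ annihilates polynomials of degree less than $p$. So $b(h)\to0$ as $h\to0$. If $f\in C^s$ with $s\le p$, Taylor's formula gives $b(h)=O(h^s)$. For small $h$, the function $u$ is admissible in Lemma 6.1, and

$$d_Q\le N_Q(I_n-EI_n)+C(\beta_n+b(h)).\tag{6.5}$$

Choose $B_0\ge1$ so that the right side of (6.3) is at most $c_0/2$ when $h\ge B_0\log n/n$. Then choose $h_0>0$ small. With probability 1, for all large $n$ and all $h\in[B_0\log n/n,h_0]$, Lemma 6.1 applies and yields

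$$\|\hat f_{n,h^{2p}}-f\|_\infty\le C\Big(\sqrt{\frac{\log n}{nh}}+\beta_n+b(h)\Big).$$

This proves (i). Under the assumptions of (iii), $\beta_n\le C(h_n^s+(nh_n)^{-1/2})$, which gives the uniform rate. The $L^2$ rate follows from the second bound in Lemma 6.1, together with (6.4) and (6.5).

Part (ii) is an immediate consequence of the next lemma. Its proof adds a sinusoid at a random frequency. The second moment calculation for such a mixture is standard in signal detection; see Ingster and Suslina (2003).

**LEMMA 6.2.** *Assume (2.4), fix $B>0$, and put $h=B\log n/n$. There is $\delta>0$ such that, outside an event of probability at most $2/3+o(1)$, every positive solution of (2.1) with $0\le\varepsilon\le h^{2p}$ satisfies $\|1/g-f\|_\infty>\delta$.*

**PROOF.** Let $T'=[-\pi/2,\pi/2]$. For smooth $K$ supported in $[-1,1]$ and $h\le1$, equation (2.1) gives, on $T'$,

$$K_h(1/g-I_n)=2\varepsilon h^{-p}(K^{(p)})_hg^{(p)}=2(-1)^p\varepsilon h^{-2p}(K^{(2p)})_hg.\tag{6.6}$$

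Take $K$ to be a probability density with $K(0)>0$. Suppose that $\varepsilon\le h^{2p}$ and $\|1/g-f\|_\infty\le\delta\le m/2$. Since $K^{(2p)}$ has integral zero, and $f$ and $1/f$ are uniformly continuous, (6.6) implies

$$\sup_{T'}|K_hI_n-f|\le C\delta+o(1),$$

with a nonrandom $o(1)$. Put $\eta=mK(0)/(64B)$, and let $\mathcal G\subset\mathbb R^n$ be the set of data vectors for which this supremum is at most $\eta$. It suffices to prove that $P(x\in\mathcal G)\le2/3+o(1)$.

For $1\le j\le\nu=\lfloor n/4\rfloor$, put

$$\omega_j=2\pi j/n,\qquad v_j=\tau\sqrt{2/n}\,(\cos t\omega_j)_{t=1}^n,\qquad\tau^2=\pi m\log n.$$

The $v_j$ are orthogonal and have length $\tau$. The matrix with entries $\gamma_{jk}=v_j^\top R_n^{-1}v_k$ therefore has operator norm at most $\frac12\log n$.

Choose $v$ uniformly from the vectors $\pm v_j$, independently of $x$. The chi-square divergence of the law of $x+v$ from that of $x$ is

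$$\nu^{-2}\sum_{j,k}(\cosh\gamma_{jk}-1)\le\nu^{-2}\sqrt n\sum_{j,k}\gamma_{jk}^2\le\nu^{-1}\sqrt n\,(\log n)^2\to0.$$

Thus $x$, $x+v$ and $x-v$ belong to $\mathcal G$ with the same probability, up to $o(1)$. It remains to show that, for large $n$, they cannot all belong to it.

If they did, with $v=\pm v_j$, the parallelogram identity for the quadratic form $K_hI_n(\omega_j)$ would give $K_hI_n^v(\omega_j)\le2\eta$. On the other hand, $I_n^v(\omega_j)=\tau^2/4\pi$ and $\|I_n^v\|_\infty\le\tau^2/2\pi$. By Bernstein's inequality for trigonometric polynomials, $I_n^v\ge\tau^2/8\pi$ within distance $1/(4n)$ of $\omega_j$. Hence

$$K_hI_n^v(\omega_j)\ge\frac{\tau^2}{8\pi}\int_{|t|\le1/(4nh)}K(t)\,dt\to\frac{mK(0)}{16B}=4\eta,$$

a contradiction. ∎

## 7. Proof of Lemma 2.6 and Theorem 2.7

Take $B_0$ from Section 6. Let $B\ge B_0$, $h=B\log n/n$ and $g=g_{n,h^{2p}}$.

For part (ii) of the lemma, use Lemma 6.1 with $u=1/f$. Its hypothesis holds almost surely for large $n$, by (6.3) and because $\beta_n$ and $h^{2p-1}J(u)$ tend to zero. It gives

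$$h^{2p}J(g)\le Ch\sum_QN_Q(I_n-EI_n)^2+C\beta_n^2+Ch^{2p}J(u).$$

Since $f$ is even and bounded and $1/f\in H^1$, we have $f\in C^{1/2}$, so $\beta_n^2=O(1/n)$. The last two terms are therefore $o(1/(nh))$. Now (6.4) and Markov's inequality prove (ii), with a constant independent of $B$.

For part (i), let $\psi=\rho^{(2p)}$ and

$$Y=\int_{T'}(\psi_hI_n)^2.$$

By Section 6, almost surely $1/(4M)\le g\le4/m$ for large $n$. For such $g$, the Gagliardo–Nirenberg inequality (Nirenberg, 1959) gives

$$\|g^{(j)}\|_{2p/j}\le C\big(1+J(g)^{1/2}\big)^{j/p},\qquad1\le j\le p.$$

The chain rule and Hölder's inequality then give $\|(1/g)^{(p)}\|_2\le C(1+J(g)^{1/2})$. Also, on $T'$,

$$\psi_h(1/g)=(-h)^p(\rho^{(p)})_h(1/g)^{(p)}.$$

Using (6.6) with $K=\psi$, we obtain

$$Y\le Ch^{2p}(1+J(g)).\tag{7.1}$$

We now bound $Y$ from below. We have $\psi_hI_n(\lambda)=x^\top\Gamma_\lambda x$, where

$$\Gamma_\lambda(s,t)=(2\pi n)^{-1}\hat\psi((s-t)h)\cos((s-t)\lambda).$$

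The variance of this form is $2\operatorname{tr}[(R_n\Gamma_\lambda)^2]\ge2(2\pi m)^2\operatorname{tr}\Gamma_\lambda^2$. Since $\int_{T'}\cos^2k\lambda\,d\lambda\ge\pi/2$ for every integer $k$,

$$EY\ge\frac{\pi m^2}{n^2}\sum_{|k|<n}(n-|k|)\hat\psi(kh)^2\ge\frac c{nh}\tag{7.2}$$

for large $n$. The last step uses $h\to0$, $nh\to\infty$, and the fact that $|\hat\psi|$ is bounded away from zero on some interval.

The derivative of $I_n$ with respect to $x$ in a unit direction has $L^2$ norm at most $2(\|I_n\|_\infty/n)^{1/2}$. Since $Y^{1/2}\le C\|I_n\|_\infty$, it follows that

$$|\nabla Y|\le Cn^{-1/2}\|I_n\|_\infty^{3/2}.$$

By Bernstein's inequality, $I_n\ge\|I_n\|_\infty/2$ on an arc of length $1/n$. As $I_n(\lambda)$ is a sum of two squared Gaussian variables with bounded variances,

$$E\|I_n\|_\infty^{12}\le Cn\int EI_n^{12}\le Cn.$$

For a polynomial $\Phi$ of a standard Gaussian vector, $E|\Phi-E\Phi|^4\le CE|\nabla\Phi|^4$, with $C$ independent of the dimension (Pisier, 1986). Since $\|R_n\|\le2\pi M$, this gives

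$$E|Y-EY|^4\le Cn^{-2}E\|I_n\|_\infty^6\le Cn^{-3/2}.$$

By (7.2), $P(Y<EY/2)\le Cn^{-3/2}(B\log n)^4$, which is summable. Hence, almost surely, $Y\ge c/(nh)$ for large $n$. As $nh^{2p+1}\to0$, part (i) follows from (7.1). ∎

To prove Theorem 2.7(i), fix a path on which Theorem 2.5(i) holds, and on which Lemma 2.6(i) holds for every integer $B\ge B_0$. Let $\mu_n$ satisfy (2.6). For each such $B$ and all large $n$,

$$J(g_{n,h^{2p}})\ge\frac{c\,n^{2p}}{(B\log n)^{2p+1}}>\frac1{\mu_n}.$$

By Proposition 2.1, the multiplier then satisfies

$$(B\log n/n)^{2p}\le\varepsilon_n^*\le\pi\mu_n.$$

Since $B$ is arbitrary, $\varepsilon_n^*$ satisfies (2.5). The assertion follows because $\tilde f_{n,\mu_n}=\hat f_{n,\varepsilon_n^*}$.

For (ii), suppose that $n^{2p}\mu_n/(\log n)^{2p+1}$ is bounded along a subsequence. Choose $B\ge B_0$ so large that the bound in Lemma 2.6(ii) is less than $1/\mu_n$ along it. By Proposition 2.1(iv), $\varepsilon_n^*\le h^{2p}$ with probability at least $0.9$ for large $n$ in the subsequence. Lemma 6.2 now gives

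$$P\big(\|\tilde f_{n,\mu_n}-f\|_\infty>\delta\big)\ge0.9-\tfrac23-o(1)$$

along the subsequence, so uniform convergence in probability fails. ∎
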